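# When lookout reaches the hull: Minimax anomaly detection via half-space depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how accurately the anomalies in a multivariate sample can be identified. The result holds at each log-concave or heavy-tailed $s$-concave density whose surprisal satisfies a doubling condition, and for thresholds down to $1/n$. The local minimax error is an explicit function of the half-space depths of the anomalies. It is attained by a variant of *lookout* that gives each observation its own bandwidth matrix. It tends to zero exactly when a vanishing proportion of the anomalies are vertices of the convex hull of the sample. Crackle is not an obstruction.

## 1 Introduction

Anomaly detectors are run at small false alarm rates, so they rely on density estimates where the data are scarcest. The *lookout* algorithm (Kandanaarachchi and Hyndman 2022) uses a kernel density estimate whose bandwidth is a Rips death diameter. Hyndman et al. (2026) proved consistency when this diameter is a quantile, and noted that their real interest is in the tails rather than in integrated squared error. Hyndman and Frazier (2026) obtained accurate anomaly probabilities on the assumption that the fitted density orders the tail correctly.

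This leaves the question of when the anomalies can be found, by lookout or by any other method. A natural suspect is *crackle* (Adler et al. 2014), the scatter of isolated components produced by heavy tails. In this paper we answer the question for a broad class of unimodal densities, and find that the limit is set by half-space depth.

### 1.1 Anomalies and detection error

Let $Y,Y_1,\dots,Y_n$ be independent, with density $f$ and law $\mu$ on $\mathbb R^m$, $m\ge2$. Write $F_f(t)=\mathbb P(f(Y)\le t)$ and $p_f(y)=F_f(f(y))$. We often drop the subscript $f$.

**Definition 1** (Anomalies; Hyndman et al. 2026). The *surprisal* of $Y_i$ is $-\log f(Y_i)$, and $Y_i$ is an *anomaly* at level $\alpha$ if $p_f(Y_i)<\alpha$.

**Definition 2** (Detection error). A *detector* maps the sample to scores $\hat p_1,\dots,\hat p_n\in[0,1]$, and flags $Y_i$ at level $a$ if $\hat p_i<a$. Its error is
$$
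\begin{aligned}
R_\alpha(\hat p,f)&=\frac1{n\alpha}\cdot\frac1\alpha\int_0^\alpha\mathbb E\,\#\{i:Y_i\text{ is misclassified at level }a\}\,da\\
&=\frac1{n\alpha^2}\sum_{i=1}^n\mathbb E\,\big|\hat p_i\wedge\alpha-p_f(Y_i)\wedge\alpha\big| .
\end{aligned}\tag{1}
$$

This counts false alarms and missed anomalies, averaged over levels, relative to the expected number $n\alpha$ of anomalies. Flagging nothing has error $1/2$.

### 1.2 Densities and half-space depth

We fix $q>m$ and $\kappa>1$, and use two conditions.

**A1** $f=\varphi^{-q}$ for a lower semicontinuous convex function $\varphi:\mathbb R^m\to(0,\infty]$.

**A2** $F_f(2t)\le\kappa F_f(t)$ for all $t>0$.

Condition A1 is $s$-concavity with $s=-1/q$. It covers all log-concave densities, multivariate Student densities and the power laws $c/(1+|y|^q)$. It asks for no smoothness, symmetry or tail model. Condition A2 says that the surprisal has a tail that does not end abruptly. It holds for some $\kappa$ whenever the surprisal is unbounded and its excesses converge to an exponential law.

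A detector that knows $f$ makes no errors. We therefore require it to work also for densities that differ from $f$ only in the anomalous region.

**Definition 3** (Local error). Let $\mathcal N(f,a)$ consist of the densities $g=wf/Z$ that satisfy A1, where $Z$ is a constant, $0\le w\le1$, and $w=1$ on $\{p_f\ge a\}$. For a small constant $\alpha_0$, the *local error down to level $\alpha$* is
$$
\mathcal E_n(\hat p;f,\alpha)=\sup_{\alpha\le a\le\alpha_0}\ \sup_{g\in\mathcal N(f,a)}R_a(\hat p,g).
$$

A *half-space at $x$* is a closed half-space with $x$ on its boundary. The *depth* $D_f(x)$ is the least probability of such a half-space (Tukey 1975). Throughout, we put
$$
\beta=\frac2{m+4},\qquad \rho_n(a)=\mathbb E\big[\,1\wedge(nD(Y))^{-\beta}\ \big|\ p(Y)\le a\,\big],\qquad \bar\rho_n(\alpha)=\sup_{\alpha\le a\le1}\rho_n(a).
$$

### 1.3 The depth lookout algorithm

Fix a point $x$, and let $N(A)$ count the other $n-1$ observations that lie in $A$. Let $\hat D(x)$ be the least value of $N(H)$ over half-spaces $H$ at $x$.

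**Definition 4** (Balanced ellipsoid). An ellipsoid $E$ centred at $x$ is *balanced* if $N(E\cap H)\ge\hat D(x)/2$ for every half-space $H$ at $x$.

If $\hat D(x)\ge1$, a balanced ellipsoid of least volume exists almost surely, since it is the smallest ellipsoid centred at $x$ around one of finitely many subsets of the data. All ties are broken by index. Let $K$ be the Epanechnikov kernel on the unit ball $B$.

**Algorithm 1** (Depth lookout). *Input: the data and an integer $j_0\ge1$.*

1. For each observation $x=Y_i$, compute $\hat D(x)$. If $\hat D(x)<j_0$, call $x$ *shallow* and put $\hat f(x)=\infty$.
2. Otherwise let $x+\Sigma^{1/2}B$ be the least balanced ellipsoid. Put $\mathbf H=\hat D(x)^{-\beta}\Sigma$ and
$$
\hat f(x)=\frac{|\mathbf H|^{-1/2}}n\Big[K(0)+\sum_{j\ne i}K\big(\mathbf H^{-1/2}(x-Y_j)\big)\Big].
$$
3. Let $k_i$ be the rank of $\hat f(Y_i)$ in increasing order, and put $\hat p_i=k_i/n$.
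4. For shallow $Y_i$, replace $\hat p_i$ by $\min(k_i,J_i^2)/n$. Here $J_i$ is the number of components of the Rips complex just before $Y_i$ acquires its first edge.

Step 4 reports the most isolated observations, for which no density estimate is available. The algorithm does not depend on $\alpha$.

### 1.4 The main result

**Theorem 5.** *Let $j_0$ be sufficiently large and $\alpha_0$ sufficiently small, in terms of $m,q,\kappa$. There are $c,C>0$, depending only on these parameters, such that for every $f$ satisfying A1 and A2, and all $1/n\le\alpha\le\alpha_0$,*
$$
c\,\bar\rho_n(\alpha)\ \le\ \inf_{\hat p}\mathcal E_n(\hat p;f,\alpha)\ \le\ \mathcal E_n(\text{depth lookout};f,\alpha)\ \le\ C\,\bar\rho_n(\alpha).
$$
*The infimum is over all detectors, including those that depend on $f$. If $f$ is log-concave, the lower bound holds with log-concave alternatives alone.*

**Corollary 6.** *Under the same conditions, let $1/n\le\alpha_n\le\alpha_0$. Some detector has local error tending to zero if and only if*
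$$
\sup_{a\ge\alpha_n}\mathbb P\big(Y_1\text{ is a vertex of }\operatorname{conv}(Y_1,\dots,Y_n)\ \big|\ p(Y_1)\le a\big)\to0 .
$$
*In that case depth lookout is such a detector.*

Minimax rates for a density level set at a fixed level were found by Tsybakov (1997) and Rigollet and Vert (2009). Cai et al. (2011) estimate extreme regions by extrapolation under multivariate regular variation, and Ryter and Dümbgen (2024) study the tails of the univariate log-concave maximum likelihood estimator. Kur et al. (2019) showed that $n^{-\beta}$ is, up to logarithms, the minimax total variation rate for log-concave densities. Theorem 5 gives matching bounds at each individual density, without logarithmic loss, as the level moves out to the edge of the sample.

Several ingredients are classical. Step 2 is a balloon estimator (Terrell and Scott 1992), and Definition 4 is related to the minimum volume ellipsoid of Rousseeuw (1985). Step 3 is the density quantile method of Hyndman (1996). Section 2 adapts the regions of Macbeath (1952) and the cap coverings of Bárány and Larman (1988). See Bárány et al. (2020) for depth and convex hulls under general measures, and Pafis (2026) for cap coverings of log-concave measures. The lower bound uses the method of Assouad (1983).

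### 1.5 Outline of the paper

Section 2 describes the geometry of the tails, and Section 3 analyses the kernel estimate. Section 4 proves Theorem 5 and Corollary 6. Section 5 gives examples and a comparison with lookout, and Section 6 concludes.

Positive constants $c,C$ may change from line to line. They depend only on $m,q,j_0$, and also on $\kappa,\alpha_0$ when A2 is assumed. We write $\asymp$ for equality up to such constants.

## 2 The geometry of the tails

Assume A1, and let $\mathcal X$ be the interior of the support. It has full probability, and $\varphi$ is continuous on it. The sublevel sets of $\varphi$ are convex with finite volume, and so are bounded.

We also have $u_*:=\inf\varphi>0$. Otherwise, for arbitrarily small $u$, the set $\{\varphi\le2u\}$ would contain a ball with radius proportional to $u$, whose probability is at least of order $u^{m-q}$.

A subgradient at $x\in\mathcal X$ gives a *supporting half-space* at $x$, on which $f\le f(x)$. In particular $D\le p$.

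### 2.1 The distribution of surprisal and depth

**Lemma 7.** *On $(0,2^{-q-1}\sup f]$ the function $F$ is locally absolutely continuous, and $cF(t)\le tF'(t)\le CF(2t)$ almost everywhere.*

*Proof.* Let $V(u)=\operatorname{vol}\{\varphi\le u\}$. By the Brunn–Minkowski inequality, $V^{1/m}$ is concave on $(u_*,\infty)$. Hence, for almost all $2u_*\le u\le u'$,
$$
V(u')\le(2u'/u)^mV(u),\qquad V'(u')\le(2u'/u)^{m-1}V'(u).\tag{2}
$$
The density $\pi(u)=u^{-q}V'(u)$ of $\varphi(Y)$ therefore satisfies $\pi(u')\le C(u'/u)^{m-1-q}\pi(u)$. For $u=t^{-1/q}$ we have $tF'(t)=u\pi(u)/q$. Comparing $\pi(u)$ with $\pi$ on $[u,\infty)$ gives the lower bound. Comparing it with $\pi$ on $[2^{-1/q}u,u]$ gives the upper bound. ∎

Under A2, $F(2^{-l}\sup f)\ge\kappa^{-l}$. So for $a\le2\alpha_0$ there is a unique $t_a$ with $F(t_a)=a$, and we can make $t_a/\sup f$ as small as needed by choosing $\alpha_0$.

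For a convex body $P$, let $v_P(x)$ be the least volume of $P\cap H$ over half-spaces $H$ at $x$. We use the wet part bound
$$
\operatorname{vol}\{x\in P:v_P(x)\le\varepsilon\operatorname{vol}P\}\le C\varepsilon^{2/(m+1)}\operatorname{vol}P
$$
(Bárány and Larman 1988, Theorem 1, with the extremal property of the ball due to Groemer 1974). Since $\beta<2/(m+1)$, it gives $\int_Pv_P^{-\beta}\le C(\operatorname{vol}P)^{1-\beta}$.

**Lemma 8.** *If $A$ lies in a convex set $P$ and $f\le s$ on $A$, then $\int_AD^{-\beta}d\mu\le C(s\operatorname{vol}P)^{1-\beta}$. Moreover, $\int D^{-\beta}d\mu\le C$.*

*Proof.* On the convex set $P_l=P\cap\{f>2^{-l-1}s\}$ we have $D\ge2^{-l-1}s\,v_{P_l}$. So the part of $A$ where $2^{-l-1}s<f\le2^{-l}s$ contributes at most $C(2^{-l}s\operatorname{vol}P)^{1-\beta}$. Sum over $l\ge0$.

For the second claim, apply the first to $\{2^lu_*\le\varphi<2^{l+1}u_*\}$. By (2) and $V(2u_*)\le(2u_*)^q$, we may take $s\operatorname{vol}P\le C2^{-l(q-m)}$. Sum again. ∎

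### 2.2 Normal coordinates

For $x\in\mathcal X$ define the symmetric convex body
$$
M(x)=\{v:\varphi(x+v)\le2\varphi(x)\text{ and }\varphi(x-v)\le2\varphi(x)\}.
$$
By John's theorem there are affine coordinates $z$ in which $x=0$ and $B\subset M(x)\subset\sqrt mB$. We call them *normal coordinates at $x$*, and write $\phi=\varphi/\varphi(x)$. In these coordinates $\mu$ has density $\lambda_x\phi^{-q}$ for some $\lambda_x>0$.

**Lemma 9.** *In normal coordinates at $x$, the following hold.*

*(a) $|\phi-1|\le s$ on $sM(x)$, for $0\le s\le1$.*

*(b) There are a vector $b$ with $|b|\le2$ and a constant $\eta=\eta(m)\in(0,1/6]$ such that $\phi(z)\ge\langle b,z\rangle+12\eta|z|$ for all $z$.*

*(c) Define the zones*
$$
W_x=\{\langle b,z\rangle+\eta\sqrt{1+|z|^2}>0\},\qquad W_x^+=\{\langle b,z\rangle+2\eta\sqrt{1+|z|^2}>0\}.
$$
*Then $W_x$ contains a half-space $H^*$ at $x$, and $\phi\ge c(1+|z|)$ on $W_x^+$. In particular, $f\le C_1f(x)$ on $W_x^+$ for a constant $C_1$.*

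*(d) $D(x)\asymp\lambda_x\asymp\mu(W_x^+)$.*

*(e) If $y\in x+\frac14M(x)$, then $\frac14M(x)\subset M(y)\subset2M(x)$ and $D(y)\asymp D(x)$.*

*Proof.* (a) Convexity gives $\phi(\pm z)\le1+s$ and $\phi(z)\ge2-\phi(-z)$.

(b) The convex set $Q=\{b:\langle b,z\rangle\le\phi(z)\text{ for all }z\}$ contains $0$ and lies in $2B$. Fix a unit vector $e$. For one choice of sign, $y=\pm2\sqrt m\,e$ has $\phi(y)>2$, and so $\phi(sy)\ge s$ for $s\ge1$.

If $\phi(sy)\ge1/2$ on $[0,1]$, then $\phi(sy)\ge s/2$ for all real $s$. If not, convexity gives $\phi(-sy)\ge1+s/2$ for $s\ge0$, so $\phi(-sy)\ge s/2$ for all real $s$. In either case the Hahn–Banach theorem extends this linear minorant to some $b'\in Q$ with $|\langle b',e\rangle|=1/(4\sqrt m)$.

Thus $Q$ has width at least $1/(4\sqrt m)$ in every direction. By John's theorem it contains a ball $b+12\eta B$, which proves (b).

(c) Take $H^*=\{\langle b,z\rangle\ge0\}$, or any half-space at $x$ if $b=0$. For $|z|\le1/2$, use (a). For $z\in W_x^+$ with $|z|\ge1/2$ we have $\langle b,z\rangle\ge-6\eta|z|$, so $\phi(z)\ge6\eta|z|$.

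(d) Every half of $B$ has probability at least $c\lambda_x$. Conversely, $D(x)\le\mu(W_x^+)\le C\lambda_x$ by (c), because $q>m$.

(e) We have $3/4\le\phi(\pm y)\le5/4$. If $v\in\frac14M(x)$, then $\phi(y\pm v)\le3/2\le2\phi(y)$. If $v\in M(y)$, then $\phi(\pm v/2)\le\frac12\phi(y\pm v)+\frac12\phi(-y)\le2$. This proves the inclusions. The last claim follows from (d), which says that $D\asymp f\operatorname{vol}M$. ∎

### 2.3 Covering the anomalous region

Put $\omega(T)=T\wedge T^{1-\beta}$, and for a density $g$ put
$$
\Psi_g(A)=n\int_A\big(1\wedge(nD_g)^{-\beta}\big)\,g .
$$
We abbreviate $\Psi(t)=\Psi_f(\{f\le t\})$, so that $\Psi(t)=nF(t)\rho_n(F(t))$.

The *cell* $B_x$ is the ball $\delta B$ in normal coordinates at $x$, for a small constant $\delta\le\min(\eta/4,1/(8q))$. It lies in $W_x$. The next lemma is used in both the upper and the lower bound.

**Lemma 10.** *Suppose $F(t)>0$ and $C_1t<\sup f$. There are finitely or countably many $x_i\in\mathcal X$ with $f(x_i)=t$ such that, with $T_i=nD(x_i)$:*

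*(a) the zones $W_i^+$ cover $\mathcal X\cap\{f\le t\}$;*

*(b) $\sum_iD(x_i)\le CF(t)$ and $\sum_i\omega(T_i)\le C\Psi(t)$;*

*(c) $\Psi_g(\{f\le t\})\le C\sum_i\omega(T_i)$ for every density $g\le2f$ satisfying A1;*

*(d) there is a finite set $I$ with $\sum_{i\in I}\omega(T_i)\ge c\Psi(t)$ and $B_i\cap W_j=\emptyset$ for all distinct $i,j\in I$.*

*Proof.* Let $\Gamma=\{x\in\mathcal X:f(x)=t\}$. We first show that, for $x,y\in\Gamma$,
$$
B_y\cap W_x\ne\emptyset\quad\Longrightarrow\quad B_y\subset W_x^+ .\tag{3}
$$
Work in normal coordinates at $x$, and take $z\in B_y\cap W_x$. Then $\phi(z)\le2$, so $|z|\le C$. For $v\in M(z)$, with its sign chosen so that $\langle b,v\rangle\ge0$,
$$
4\ge\phi(z+v)\ge\langle b,z\rangle+12\eta|z+v| .
$$
Hence $M(y)\subset4M(z)\subset CB$, and $B_y$ has diameter at most $C\delta$. The function defining $W_x^+$ is 3-Lipschitz and exceeds $\eta$ at $z$. This proves (3) when $\delta$ is small.

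Choose $x_j$ successively in $\Gamma\setminus\bigcup_{i<j}W_i^+$, with depth at least half the supremum over that set. By (3), $B_j\cap W_i=\emptyset$ for $i<j$, so the cells are disjoint. Half of each cell lies in a supporting half-space, and hence in $\{f\le t\}$. With Lemma 9 this gives (b). If the sequence is infinite then $D(x_j)\to0$, so in all cases the zones cover $\Gamma$.

Take $o\in\mathcal X$ with $f(o)>C_1t$. It lies in none of the zones. If $y\in\mathcal X$ and $f(y)\le t$, the segment $[o,y]$ meets $\Gamma$, and so meets some $W_i^+$. The complement of $W_i^+$ is convex and contains $o$, so $y\in W_i^+$. This is (a).

For (c), apply Lemma 8 to $g$ on the sets $W_i^+\cap\{2^l\le1+|z|<2^{l+1}\}$, in normal coordinates at $x_i$. By Lemma 9 we may take $s\operatorname{vol}P\le CD(x_i)2^{-l(q-m)}$. Summing over $l$ gives $\Psi_g(W_i^+)\le CT_i^{1-\beta}$. Also $\Psi_g(W_i^+)\le2n\mu(W_i^+)\le CT_i$. Now use (a).

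For (d), join $i<j$ by an edge if $B_i$ meets $W_j$. In that case $B_i\subset W_j^+$ and $\mu(B_i)\ge cD(x_j)\ge c\mu(W_j^+)$. Each $j$ therefore has boundedly many earlier neighbours, and a greedy colouring uses boundedly many colours. A finite subset of one colour class carries a fixed fraction of $\sum_i\omega(T_i)$. Apply (c) with $g=f$. ∎

**Lemma 11.** *Assume also A2. If $g\le2f$ is a density satisfying A1, then $\Psi_g(\{f\le t\})\le C\Psi(t)$ for every $t>0$.*

*Proof.* For $t\le t^*:=\sup f/(2C_1)$, use Lemma 10(b) and (c). For larger $t$, Lemma 8 bounds the left side by $Cn^{1-\beta}$, while $\Psi(t)\ge n^{1-\beta}F(t^*)\ge cn^{1-\beta}$. ∎

## 3 Bounds for kernel density estimates

This section uses only A1. Fix $x\in\mathcal X$, put $T=nD(x)$, and let $N$ count $n-1$ independent observations. Steps 1 and 2 are affine equivariant, so we may work in normal coordinates at $x$. Let $E$ be the least balanced ellipsoid.

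For a set $\Omega$, let $\Delta(\Omega)$ be the supremum of $|N(E'\cap\Omega)-(n-1)\mu(E'\cap\Omega)|$ over all ellipsoids $E'$. For every $k\ge1$,
$$
\|\Delta(\Omega)\|_{L^k}\le C_k\sqrt{1+n\mu(\Omega)} .\tag{4}
$$
Indeed, the uniform deviation of the counts of $j$ independent points over a Vapnik–Chervonenkis class has $L^k$ norm at most $C_k\sqrt j$ (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1). Apply this conditionally on $N(\Omega)$, and add the binomial deviation of $N(\Omega)$.

### 3.1 The shape of the balanced ellipsoid

**Lemma 12.** *There is a constant $s_0$ such that the following holds for $r\ge s\ge s_0$. The set $O=\{z:|z|>r,\ \phi(z)\ge|z|/s\}$ has $\mathbb EN(O)\le CTs^qr^{m-q}$. Outside an event of probability $Cs^{m^2}e^{-cTs}$, the ball $rB$ is balanced whenever $N(O)\le\hat D/2$.*

*Proof.* The first claim follows by integrating $\lambda_x(s/|z|)^q$. Call a half-space $H$ at $x$ *long* if it contains a point $z$ with $|z|=s$ and $\phi(z)\le2$. If $H$ is not long, convexity along rays gives $H\setminus rB\subset O$, so $N(H\cap rB)\ge\hat D-N(O)$.

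If $H$ is long, then $\phi\le2$ on the convex hull of $z$ and $B\cap H$. This hull contains at least $cs$ cubes of a fixed, sufficiently fine grid. Let $A_H$ be the union of all grid cubes inside $H\cap sB\cap\{\phi\le2\}$. Then $\mathbb EN(A_H)\ge2c'Ts$ for a constant $c'$. By Sauer's lemma, applied to the grid vertices, there are at most $Cs^{m^2}$ different sets $A_H$.

We also have $\mathbb EN(H^*)\le CT$. For large $s_0$, Chernoff's bounds show that, outside an event of the stated probability,
$$
N(A_H)\ge c'Ts\ge N(H^*)\ge\hat D
$$
for every long $H$. ∎

**Lemma 13.** *For every $k$, with probability at least $1-C_kT^{-k}$, we have $\hat D\ge j_0$, $\hat D\asymp T$ and $cB\subset E\subset CB$.*

*Proof.* We may assume that $T$ is large. Every half-space at $x$ contains one of the $2^m$ orthants of $B$, and each orthant has expected count at least $cT$. Also $\hat D\le N(H^*)$. So $\hat D\asymp T$ with probability at least $1-Ce^{-cT}$.

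Apply Lemma 12 with $s=s_0$ and a large constant $r$. It shows that $\operatorname{vol}E\le C$ with probability at least $1-Ce^{-cT}$.

Since $E$ is balanced, $n\mu(E\cap H^*)\ge\hat D/2-\Delta(H^*)$. By (4), this exceeds $cT$ with the stated probability, and then Lemma 9 gives $\int_E(1+|z|)^{-q}dz\ge c$. The same integral over a slab of width $w$ is at most $Cw$. So every semi-axis of $E$ is at least $c$, and the bound on the volume shows that each is at most $C$. ∎

### 3.2 The accuracy of the surprisals

Suppose $T$ is large, and put $\theta=T^{-1/(m+4)}$, so that $T\theta^m=\theta^{-4}$ and $\theta^2=T^{-\beta}$. Write $\Lambda_vh(z)=h(z+v)+h(z-v)-2h(z)$.

On the event of Lemma 13, the support of the scaled kernel lies between $c\theta B$ and $C\theta B$. The kernel is symmetric and its superlevel sets are ellipsoids. Writing it as an integral of their indicators gives
$$
\Big|\frac{\hat f(x)}{f(x)}-1\Big|\le C\theta^4\big(1+\Delta(C\theta B)\big)+C\theta^{-m}\int_{|v|\le C\theta}\big|\Lambda_v\phi^{-q}(0)\big|\,dv .\tag{5}
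$$
By (4), the first term has $L^k$ norm at most $C_k\theta^2$. The second is at most $C\theta$. Hence, for every $k$ and every $T$,
$$
\mathbb P\big(\hat f(x)<f(x)/2\big)\le C_kT^{-k}.\tag{6}
$$
The second term can be of order $\theta$ at a kink, but convexity makes it of order $\theta^2$ on average.

**Theorem 14.** *Let $e(x)=\mathbb E\big[1\wedge|\log\hat f(x)-\log f(x)|\big]$. Then $n\int_{\{f\le t\}}e\,d\mu\le C\Psi(t)$ for every $t>0$.*

*Proof.* We first show that
$$
n\int_{x+M(x)/4}e\,d\mu\le C\omega(T).\tag{7}
$$
This is trivial for bounded $T$, so let $T$ be large. By Lemma 9(e), normal coordinates at $y\in x+M(x)/4$ differ from those at $x$ by an affine map whose linear part and its inverse are bounded. So (5) holds at $y$ in the coordinates of $x$, with $\Lambda_v\phi^{-q}(y)$ in the integral. The first term and the exceptional event contribute at most $C\theta^2$ to $e(y)$.

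On $M(x)/2$, the function $\phi$ is 4-Lipschitz with values in $[1/2,3/2]$. Taylor's theorem gives $|\Lambda_v\phi^{-q}|\le C(\Lambda_v\phi+|v|^2)$, where $\Lambda_v\phi\ge0$. On a segment parallel to $v$, the integral of $\Lambda_v\phi$ telescopes to two end terms, each at most $4|v|^2$ in absolute value. Thus $\int_{M(x)/4}|\Lambda_v\phi^{-q}|\le C|v|^2$, and (7) follows.

Now take a maximal family of points $x\in\mathcal X\cap\{f\le t\}$ whose sets $x+M(x)/36$ are disjoint. For any $y\in\mathcal X\cap\{f\le t\}$, the set $y+M(y)/36$ meets one of these at some point $z$. Then $M(y)\subset4M(z)\subset8M(x)$, so $y\in x+M(x)/4$.

Half of each disjoint set lies in $\{f\le t\}$, so $\sum_x\omega(nD(x))\le C\Psi(t)$. Summing (7) completes the proof. ∎

### 3.3 Large underestimates

Ordinary observations far outnumber anomalies, and many have small depth if the density jumps at the edge of its support. We need to know that they are seldom flagged.

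**Lemma 15.** *Given $k$, if $j_0$ is large enough, then for all $x\in\mathcal X$ and $L\ge2$,*
$$
\mathbb P\big(\hat f(x)<f(x)/L\big)\le C_kL^{-k}(1\wedge T^{-1}).
$$

*Proof.* Put $\varepsilon=(q-m)/(2m(3q+2))$. If $T\ge L^\varepsilon$, use (6). If $T\le L^{-\varepsilon}$, note that $\hat f(x)<\infty$ requires $N(H^*)\ge j_0$, which has probability at most $(CT)^{j_0}$.

In the remaining case we may assume that $L$ is large. Apply Lemma 12 with $s=L^{3\varepsilon}$ and $r=L^{1/(2m)}$. Then $Ts\ge L^{2\varepsilon}$ and $\mathbb EN(O)\le CL^{-\varepsilon}$. If $rB$ is balanced, the term $K(0)$ alone gives
$$
\hat f(x)/f(x)\ge c/(Tr^m)>1/L .
$$
So the event in question has probability at most
$$
Cs^{m^2}e^{-cL^{2\varepsilon}}+\mathbb P\big(N(O)>j_0/2\big)\le CL^{-\varepsilon j_0/2}.
$$
This suffices when $\varepsilon j_0/2\ge k+\varepsilon$. ∎

## 4 Lower and upper bounds on the detection error

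From now on $f$ satisfies A1 and A2, and $1/n\le\alpha\le\alpha_0$.

### 4.1 Upper bounding the error of depth lookout

**Theorem 16.** *Depth lookout satisfies $R_\alpha(\hat p,g)\le C\bar\rho_n(\alpha)$ for every $g\in\mathcal N(f,\alpha)$.*

*Proof.* At most $j$ observations have $J_i\le j$, since all of them are isolated just before the first of them acquires an edge. So Step 4 adds at most $\sqrt{na}$ flags at level $a$.

Write $g=wf/Z$, where $1-\alpha\le Z\le1$. For $s\ge t_\alpha$,
$$
\{g\le s/Z\}=\{f\le s\},\qquad F(s)-\alpha\le F_g(s/Z)\le F(s).
$$
Put $t=t_{2\alpha}$ and $\Phi=F_g\wedge\alpha$. Then $\Phi=\alpha$ on $[t/Z,\infty]$. Below $t/Z$, Lemma 7 for $g$ gives $s\Phi'(s)\le CF(2t)\le C\alpha$. Therefore
$$
|\Phi(s)-\Phi(s')|\le C\alpha\big(1\wedge|\log(s/s')|\big).\tag{8}
$$

For $a\le\alpha$, consider the index sets
$$
A=\{i:p_g(Y_i)<a\},\qquad\hat A=\{i:k_i<na\},\qquad\tilde A=\{i:F_g(\hat f(Y_i))<a\}.
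$$
The last two are initial segments of one ordering, so they are nested. It follows that
$$
|\hat A\triangle A|\le2|\tilde A\triangle A|+\big||\hat A|-|A|\big| .
$$
Since $|A|$ is binomial with parameters $n$ and $a$, the last term has mean at most $1+\sqrt{na}$. Integrating over $a$ gives
$$
n\alpha R_\alpha(\hat p,g)\le C\sqrt{n\alpha}+\frac{2n}\alpha\,\mathbb E_g\big|\Phi(\hat f(Y_1))-\Phi(g(Y_1))\big| .
$$

We split the last term according to the value of $f(Y_1)$. By (8) and Theorem 14 for $g$, the region $\{f\le2t\}$ contributes at most $C\Psi_g(\{f\le2t\})$.

On $\{2^lt<f\le2^{l+1}t\}$ with $l\ge1$, the integrand vanishes unless $\hat f<2^{-l}g$. By Lemma 15, this region contributes at most $C2^{-lk}\Psi_g(\{f\le2^{l+1}t\})$.

By Lemma 11 and A2,
$$
\Psi_g(\{f\le2^{l+1}t\})\le C\Psi(2^{l+1}t)\le Cn\alpha\kappa^l\bar\rho_n(\alpha).
$$
Choose $k$ with $2^k\ge2\kappa$, which determines how large $j_0$ must be, and sum over $l$. Finally, $D\le p$ gives $(n\alpha)^{-1/2}\le(n\alpha)^{-\beta}\le\rho_n(\alpha)$. ∎

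### 4.2 Lower bounding the error of every detector

The function $\varphi$ may be affine on large regions, and there it cannot be perturbed locally without losing convexity. We first add curvature to the cells of Lemma 10, using convex functions supported on their zones. We then hide small bumps in that curvature.

**Theorem 17.** *There is a constant $c_2\in(0,1)$ such that every detector satisfies*
$$
\sup_{g\in\mathcal N(f,\alpha)}R_\alpha(\hat p,g)\ge c\,\rho_n(c_2\alpha).
$$
*If $f$ is log-concave, the supremum may be restricted to log-concave $g$.*

*Proof.* By A2 we can choose $c_2$ so that $t=t_{c_2\alpha}$ has $F(C_1t)\le\alpha/4$. Take the points $x_i$, $i\in I$, of Lemma 10(d).

Write $f=tG(U)$, where $G(v)=(1+v)^{-q}$ and $U=t^{1/q}\varphi-1$. In the log-concave case take instead $G(v)=e^{-v}$ and $U=\log(t/f)$. In both cases $U$ is convex, and $|U|\le1/4$ on each cell.

*Step 1: the alternatives.* In normal coordinates at $x_i$, put
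$$
\psi_i(z)=\big(\langle b,z\rangle+\eta\sqrt{1+|z|^2}\big)_+ .
$$
This function is convex, vanishes off $W_i$, and has Hessian at least $(\eta/2)I_m$ on $B_i$.

Let $\varepsilon>0$ be a small constant, and let $b'$ be a subgradient of $U+\varepsilon\psi_i$ at $0$. Choose a ball $B_i'$ of radius $\delta/4$, centred at distance $\delta/2$ from $0$, on which $\langle b',z\rangle\ge0$.

For a small constant $\theta_0$, put $\theta_i=\theta_0(1\wedge T_i^{-1/(m+4)})$. Pack $B_i'$ with at least $c\theta_i^{-m}$ disjoint balls $S_{ij}$ of radius $\theta_i$ and centres $z_{ij}$. Let $S_{ij}^\circ$ be the concentric ball of half the radius. Fix a smooth $\chi:\mathbb R^m\to[0,1]$, supported inside $B$ and equal to 1 on $B/2$, and put
$$
\chi_{ij}(z)=c_3\theta_i^2\,\chi\big((z-z_{ij})/\theta_i\big).
$$
Here $c_3$ is chosen so that the Hessian of $\chi_{ij}$ has norm at most $\eta/4$. For each array $\sigma=(\sigma_{ij})$ of zeros and ones, define
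$$
U_\sigma=U+\varepsilon\sum_{i\in I}\Big(\psi_i+\sum_j\sigma_{ij}\chi_{ij}\Big).
$$
Let $\nu_\sigma$ be the measure with density $tG(U_\sigma)$, let $Z_\sigma$ be its mass, and put $g_\sigma=tG(U_\sigma)/Z_\sigma$.

Each bracket is convex and nonnegative, and vanishes off $W_i\subset\{f\le C_1t\}$. Hence $g_\sigma\in\mathcal N(f,\alpha)$, and $g_\sigma$ is log-concave in the log-concave case. On $B_i$ only the $i$th bracket is nonzero, so $|U_\sigma|\le1/2$ there.

*Step 2: the cells remain at level $\asymp\alpha$.* We have $p_{g_\sigma}(y)=P_\sigma(y)/Z_\sigma$, where $P_\sigma(y)=\nu_\sigma\{U_\sigma\ge U_\sigma(y)\}$. On the zones, $1-G(U+\xi)/G(U)\le C(1\wedge\xi)$ for $\xi\ge0$. Lemmas 9 and 10(b) therefore give
$$
1-Z_\sigma\le C\alpha\int\big(1\wedge\varepsilon(1+|z|)\big)(1+|z|)^{-q}dz .
$$
The integral tends to zero with $\varepsilon$. For $y\in B_i$,
$$
F\big(tG(1/2)\big)-(1-Z_\sigma)\le P_\sigma(y)\le F(C_1t).
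$$
By A2 we can now fix $\varepsilon$ so that
$$
c\alpha\le P_\sigma(y)\le p_{g_\sigma}(y)\le\alpha/2\qquad(y\in B_i).\tag{9}
$$

*Step 3: one bump changes the anomaly probability.* Let $\sigma$ and $\sigma'$ differ only in that $\sigma_{ij}=0$ and $\sigma'_{ij}=1$. Put $h=\varepsilon c_3\theta_i^2$, take $y\in S_{ij}^\circ$, and let
$$
A=\{U_\sigma(y)\le U_\sigma<U_\sigma(y)+h\}.
$$
The difference $U_{\sigma'}-U_\sigma$ lies in $[0,h]$, equals $h$ at $y$, and vanishes off $S_{ij}$. Since also $\nu_{\sigma'}\le\nu_\sigma$,
$$
P_{\sigma'}(y)\le P_\sigma(y)-\nu_\sigma(A)+\nu_\sigma(A\cap S_{ij}).
$$
The lower bound of Lemma 7, applied to $g_\sigma$, gives $\nu_\sigma(A)\ge chP_\sigma(y)$.

On $B_i$ the function $U_\sigma$ is strongly convex with modulus $\varepsilon\eta/4$, and has subgradient $b'$ at $0$. Within $B_i'$ it therefore increases along rays from $0$ at rate at least $\varepsilon\eta\delta/16$. Polar coordinates give $\operatorname{vol}(A\cap S_{ij})\le C\theta_i^{m-1}h$. As $m\ge2$ and $D(x_i)\le\alpha$, we obtain $\nu_\sigma(A\cap S_{ij})\le C\theta_0h\alpha$.

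Also $Z_\sigma-Z_{\sigma'}\le CD(x_i)\theta_i^mh\le C\theta_0h$. For small $\theta_0$, these bounds and (9) give
$$
p_{g_\sigma}(y)-p_{g_{\sigma'}}(y)\ge c\alpha\theta_i^2\qquad(y\in S_{ij}^\circ).\tag{10}
$$

*Step 4: one bump cannot be detected.* The squared Hellinger distance between $g_\sigma$ and $g_{\sigma'}$ is at most
$$
CD(x_i)\theta_i^mh^2\le C\theta_0^{m+4}/n .
$$
We fix $\theta_0$ small enough that $\int g_\sigma^{\otimes(n-1)}\wedge g_{\sigma'}^{\otimes(n-1)}\ge1/2$.

For an index $l$, let $\ell_{ij}(\sigma)$ be the expectation under $g_\sigma$ of
$$
|\hat p_l\wedge\alpha-p_{g_\sigma}(Y_l)|\;\mathbf 1\{Y_l\in S_{ij}^\circ\}.
$$
Bound both joint densities below by their minimum. The triangle inequality and (10) give
$$
\ell_{ij}(\sigma)+\ell_{ij}(\sigma')\ge c\alpha\theta_i^2\int_{S_{ij}^\circ}g_\sigma\wedge g_{\sigma'}\ge c\alpha\theta_i^{m+2}D(x_i).
$$
The sets $S_{ij}^\circ$ are disjoint, and $p_{g_\sigma}<\alpha$ on them. Summing over $l,i,j$ and averaging over $\sigma$, we obtain from (1)
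$$
\max_\sigma\,n\alpha^2R_\alpha(\hat p,g_\sigma)\ge c\alpha\sum_{i\in I}T_i\theta_i^2\ge c\alpha\sum_{i\in I}\omega(T_i)\ge c\alpha\Psi(t).
$$
Since $\Psi(t)=nc_2\alpha\,\rho_n(c_2\alpha)$, the theorem follows. ∎

### 4.3 Combining the bounds

*Proof of Theorem 5.* The upper bound follows from Theorem 16, because $\bar\rho_n$ is nonincreasing. By Theorem 17, every detector has
$$
\mathcal E_n(\hat p;f,\alpha)\ge c\sup_{c_2\alpha\le a\le c_2\alpha_0}\rho_n(a).
$$
For $a\ge c_2\alpha_0$, Lemma 8 and $D\le1$ give $\rho_n(a)\le Cn^{-\beta}\le C\rho_n(c_2\alpha_0)$. So the right side is at least $c\bar\rho_n(\alpha)$. ∎

*Proof of Corollary 6.* A point $x$ lies outside the hull of the other observations if a half-space at $x$ of least probability is empty. It lies inside if every orthant of $B$, in normal coordinates, is occupied. Since $D\le1/2$,
$$
e^{-2nD(x)}\le\mathbb P(Y_1\text{ is a vertex}\mid Y_1=x)\le2^me^{-cnD(x)}.
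$$
Hence the condition of the corollary holds if and only if, for every fixed $T$,
$$
\sup_{a\ge\alpha_n}\mathbb P\big(nD(Y)\le T\mid p(Y)\le a\big)\to0 .
$$
This is equivalent to $\bar\rho_n(\alpha_n)\to0$, and Theorem 5 applies. ∎

## 5 Comparing depth lookout with lookout

### 5.1 Showcase examples

At a fixed level $\alpha$, Lemma 8 shows that the optimal error has order $n^{-\beta}$ for every density satisfying A1 and A2. The tails matter once $\alpha\to0$.

For a spherically symmetric density, $D(x)$ is the probability that the first coordinate of $Y$ exceeds $|x|$. It increases with $p(x)$, so $\bar\rho_n=\rho_n$. In the examples below, direct integration verifies A2 and gives the second column. The third follows because $p(Y)$ is uniform. Rates are capped at 1, and $\zeta=(2\tau+m+1)/(2\tau+2)$.

| Density proportional to | Order of depth | Optimal error | Error tends to 0 iff |
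|---|---|---|---|
| $(1+\lvert y\rvert^q)^{-1}$, or Student | $p$ | $(n\alpha)^{-\beta}$ | $n\alpha\to\infty$ |
| $\exp(-\lvert y\rvert^\tau)$, $\tau\ge1$ | $p/\log^{(m-1)/2}(e/p)$ | $\big(n\alpha/\log^{(m-1)/2}(e/\alpha)\big)^{-\beta}$ | $n\alpha\gg(\log n)^{(m-1)/2}$ |
| $(1-\lvert y\rvert^2)_+^\tau$, $\tau>0$ | $p^\zeta$ | $(n\alpha^\zeta)^{-\beta}$ | $n\alpha\gg n^{(m-1)/(2\tau+m+1)}$ |

Exponential samples crackle and Gaussian samples do not (Adler et al. 2014), yet they have the same rate. Power laws crackle most, and they are the easiest case, since $\rho_n(\alpha)\ge(n\alpha)^{-\beta}$ always holds.

### 5.2 A counterexample for the quantile bandwidth

The modified lookout algorithm of Hyndman et al. (2026) uses $\mathbf H=d_{\gamma(n-1)}I_m$, where $d_{\gamma(n-1)}$ is a fixed quantile of the Rips death diameters. We consider it with the Epanechnikov kernel and without the optional scaling. Constants here may depend on $f$ and $\gamma$.

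**Counterexample 18.** *Let $f$ be standard Gaussian, or proportional to $(1+|y|^q)^{-1}$. If $\alpha_n=o(F(n^{-1/2}))$, then the error $R_{\alpha_n}$ of modified lookout at $f$ tends to infinity.*

*Proof.* For Lipschitz densities, $\mathbb P(d_{\gamma(n-1)}>Cn^{-1/m})\le C/n$ (Hyndman et al. 2026, Section 2.3). Outside this event, the kernel has radius at most $r=Cn^{-1/(2m)}$.

For both densities, $f(x)\le n^{-1/2}$ implies that $f\le Cn^{-1/2}$ on $x+rB$, so $\mu(x+rB)\le C/n$. An observation at such a point has no neighbour within distance $r$ with probability at least $c$.

On average, therefore, at least $cnF(n^{-1/2})-C$ observations have leave-one-out estimate zero. They are flagged at every level, while the expected number of anomalies is at most $n\alpha_n$. ∎

For Gaussian data, this bandwidth fails once $\alpha\ll n^{-1/2}$, while depth lookout succeeds whenever $\alpha\gg(\log n)^{(m-1)/2}/n$. For the power law with $q=m+1$ studied by Hyndman et al. (2026), it fails once $\alpha\ll n^{-1/(2m+2)}$, while depth lookout succeeds whenever $\alpha\gg1/n$.

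## 6 Discussion and conclusions

We have found the local minimax error of surprisal-based anomaly detection for every density satisfying A1 and A2. The effective sample size at an observation is $n$ times its half-space depth. A kernel estimate attains the optimal error when its bandwidth matrix is taken from the least balanced ellipsoid. No method can succeed once a fixed proportion of the anomalies lie on the convex hull.

The lower bound concerns alternatives constrained only by shape. It does not rule out extrapolation under a parametric model or under regular variation.

There are several limitations. Condition A1 excludes multimodal densities, and with them anomalies that lie between modes. We have not tracked how the constants depend on the dimension. The least balanced ellipsoid is determined by at most $m(m+1)/2$ observations, so it can be found in polynomial time for fixed $m$, but an exhaustive search would be slow. We have not evaluated the algorithm numerically.

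## References

Adler RJ, Bobrowski O, Weinberger S (2014) Crackle: the homology of noise. Discrete Comput Geom 52:680–704

Assouad P (1983) Deux remarques sur l'estimation. C R Acad Sci Paris Sér I 296:1021–1024

Bárány I, Larman DG (1988) Convex bodies, economic cap coverings, random polytopes. Mathematika 35:274–291

Bárány I, Fradelizi M, Goaoc X, Hubard A, Rote G (2020) Random polytopes and the wet part for arbitrary probability distributions. Ann H Lebesgue 3; arXiv:1902.06519

Cai JJ, Einmahl JHJ, de Haan L (2011) Estimation of extreme risk regions under multivariate regular variation. Ann Statist 39:1803–1826

Groemer H (1974) On the mean value of the volume of a random polytope in a convex set. Arch Math 25:86–90

Hyndman RJ (1996) Computing and graphing highest density regions. Amer Statist 50:120–126

Hyndman RJ, Frazier DT (2026) Anomaly detection using surprisals. arXiv:2603.09318

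Hyndman RJ, Kandanaarachchi S, Turner K (2026) When lookout sees crackle: anomaly detection via kernel density estimation. arXiv:2603.22636

Kandanaarachchi S, Hyndman RJ (2022) Leave-one-out kernel density estimates for outlier detection. J Comput Graph Statist 31:586–599

Kur G, Dagan Y, Rakhlin A (2019) Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315

Macbeath AM (1952) A theorem on non-homogeneous lattices. Ann of Math 56:269–293

Pafis M (2026) Economic cap coverings for log-concave measures. arXiv:2611.29013

Rigollet P, Vert R (2009) Optimal rates for plug-in estimators of density level sets. Bernoulli 15:1154–1178

Rousseeuw PJ (1985) Multivariate estimation with high breakdown point. In: Mathematical Statistics and Applications, vol B. Reidel, pp 283–297

Ryter DB, Dümbgen L (2024) On the tails of log-concave density estimators. arXiv:2409.17910

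Terrell GR, Scott DW (1992) Variable kernel density estimation. Ann Statist 20:1236–1265

Tsybakov AB (1997) On nonparametric estimation of density level sets. Ann Statist 25:948–969

Tukey JW (1975) Mathematics and the picturing of data. In: Proceedings of the International Congress of Mathematicians, vol 2, pp 523–531

van der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes. Springer
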